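\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\xs}{\mathbf{x}^*}
\newcommand{\ds}{\mathbf{d}^*}

\begin{document}

\title{A Short Proof of the Linear Convergence of FedCET on Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local updates save communication in federated learning, but they bias the result when the clients hold heterogeneous data. The FedCET algorithm of Liu and Wang removes this bias while exchanging one vector per round. Its linear convergence rests on a one-round inequality whose original proof takes six lemmas and two appendices. In this paper, we prove that inequality in three short steps, with a smaller constant and a wider range of the weight parameter. The proof follows the sum of the model error and the correction error, which equals one gradient step up to two small terms. The only result we quote is a textbook property of smooth convex functions. A separate short argument shows that FedCET converges linearly for every learning rate up to $1/L$, whatever the number of local updates.
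\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Local Updates, Client Drift, Linear Convergence
\end{IEEEkeywords}

\section{Introduction}

In federated learning, clients train a common model through a parameter server while their data stay local. Communication is expensive, so FedAvg \cite{fedavg} and its successors take several gradient steps between two exchanges. When the local loss functions differ, these steps pull each client toward its own minimizer. With a constant learning rate, this ``client-drift'' leaves a persistent error.

Several corrections are known. In \cite{scaffold}, SCAFFOLD offsets the drift with control variates. In \cite{fedlin}, FedLin offsets it with the latest global gradient. In \cite{proxskip} and \cite{led}, exact convergence is obtained with one transmitted vector, for random and for fixed numbers of local steps, respectively. In \cite{fedcet}, Liu and Wang add local updates to the decentralized algorithm NIDS \cite{nids} and obtain FedCET, which also transmits one vector. Their main result \cite[Theorem~1]{fedcet} bounds the errors after a communication round by the errors before it. Linear convergence \cite[Corollary~1]{fedcet} follows from this bound.

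The proof in \cite{fedcet} is the only one of which we are aware. It characterizes the fixed points of the iteration, carries two perturbation terms through a long chain of inner-product identities, and bounds these terms by three inductions. In this paper, two observations replace that work. First, after completing a square, it suffices to bound a single quantity, the \emph{sum} of the model error and the scaled correction error. This sum can be read directly from the update rule. Second, the local steps of a round never grow in length, so the drift is bounded by an arithmetic series. No fixed-point lemma, lemma on matrix norms, or recursion for the local errors is needed.

Some ingredients come from earlier work. The correction variable, its weight matrix, and its relation to the model error originate in \cite{nids}. The Lyapunov function and the comparison of a round with one long gradient step are those of \cite{fedcet}. Reducing a primal-dual update to the contraction of a gradient step is the pattern of the analysis of ProxSkip \cite{proxskip}. Nonexpansiveness is used to bound the drift of FedLin in \cite[Lemma~9]{fedlin}.

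Theorem~\ref{thm:main} and Corollary~\ref{cor:linear} below contain the two results of \cite{fedcet}, once a misprint in a hypothesis is corrected (Remark~\ref{rem:misprint}). For $\tau$ local steps, the constant $(1+\frac{2}{\tau})^{2\tau-2}$ of \cite{fedcet}, which tends to $\exp(4)$, can be lowered to $(1-\frac1\tau)^2<1$. Theorem~\ref{thm:large} is a supplement, and neither of those proofs uses it. It shows that the learning rate search of \cite{fedcet} can be omitted.

\section{Preliminaries}

\subsection{Notations}

On $\mathbb{R}^{N\times n}$ we use the inner product $\langle A,B\rangle=\mathrm{tr}(A^{\mathsf T}B)$ and its norm $\|\cdot\|$. For a symmetric matrix $Q$, definite or not, we write $\|A\|_Q^2=\langle A,QA\rangle$. The identity matrix is $\mathbf I$, the all-ones vector is $\mathbf 1$, and
\begin{align*}
P=\mathbf I-\tfrac1N\mathbf 1\mathbf 1^{\mathsf T}.
\end{align*}
The matrix $P$ is an orthogonal projection, so it equals its pseudoinverse $P^\dagger$.

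\subsection{Problem Settings}

Each of $N$ clients holds a loss function $f_i:\mathbb{R}^n\to\mathbb{R}$. The goal is to find the minimizer $x^*$ of $\frac1N\sum_{i=1}^Nf_i$. The following assumptions are in force throughout.

\begin{assumption}\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz on $\mathbb{R}^n$.
\end{assumption}

\begin{assumption}\label{as:convex}
Every $f_i$ is $\mu$-strongly convex with $\mu>0$, that is, $\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle\geq\mu\|x-y\|^2$ for all $x,y\in\mathbb{R}^n$.
\end{assumption}

For $x=[x_1,\dots,x_N]^{\mathsf T}\in\mathbb{R}^{N\times n}$, let $F(x)=\sum_if_i(x_i)$. The function $F$ satisfies both assumptions with the same constants $\mu\leq L$. Set
\begin{align*}
\xs=[x^*,\dots,x^*]^{\mathsf T},\qquad \ds=-\nabla F(\xs).
\end{align*}
Then $P\xs=0$, and $P\ds=\ds$ because $\sum_i\nabla f_i(x^*)=0$.

Every convex function $F$ with an $L$-Lipschitz gradient satisfies, for all $x,y$ and $g=\nabla F(x)-\nabla F(y)$,
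\begin{align}
\langle g,x-y\rangle&\geq\tfrac1L\|g\|^2,\label{eq:coco}\\
F(x)-F(y)-\langle\nabla F(y),x-y\rangle&\geq\tfrac1{2L}\|g\|^2;\label{eq:breg}
\end{align}
see \cite[Theorem~2.1.5]{nesterov}. We use \eqref{eq:breg} only for Theorem~\ref{thm:large}. Expanding the square and applying \eqref{eq:coco} and then Assumption~\ref{as:convex} gives, for $0<\eta\leq 2/L$,
\begin{align}\label{eq:contract}
\|x-y-\eta g\|^2\leq\big(1-\eta\mu(2-\eta L)\big)\|x-y\|^2.
\end{align}

\section{Main Results}

We first recall FedCET and its learning rate search, and then state the convergence results.

\subsection{Algorithm Description}

FedCET has a local training period $\tau\in\mathbb{Z}^+$, a learning rate $\alpha>0$, and a weight parameter $c>0$. Row $i$ of $x(t)\in\mathbb{R}^{N\times n}$ is the model of client $i$. The matrix $x(-2)$ is arbitrary, and $x(-1)=x(-2)-\alpha\nabla F(x(-2))$. For $t\geq-1$, the clients compute
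\begin{align*}
p(t)={}&2x(t)-x(t-1)\\
&-\alpha\nabla F(x(t))+\alpha\nabla F(x(t-1))
\end{align*}
and set
\begin{align}\label{eq:fedcet}
x(t+1)=\begin{cases}
p(t)-c\alpha Pp(t),&\text{if $\tau$ divides $t+1$},\\
p(t),&\text{otherwise}.
\end{cases}
\end{align}
Only the first case involves the server, which averages the rows of $p(t)$.

Given a constant $K$, we abbreviate
\begin{align}\label{eq:abbrev}
h=\tau\alpha,\quad q=\mu h,\quad \ell=Lh,\quad \sigma=\big(\tfrac2q-1\big)K\ell^2.
\end{align}
The learning rate search \cite[Algorithm~1]{fedcet} uses $K=K_\tau:=(1+\frac2\tau)^{2\tau-2}$. It starts from a positive value
\begin{align}\label{eq:start}
\alpha_0<\min\Big\{\frac1{2\tau L},\frac{\mu^2}{2\tau K_\tau L^3},\frac{\mu}{5\tau K_\tau L^2}\Big\}
\end{align}
and raises $\alpha$ by a fixed increment as long as
\begin{align}\label{eq:tests}
\sigma<1-q\qquad\text{and}\qquad\sigma\ell^2<q(1-\ell).
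\end{align}
At the first failure, it returns the preceding value of $\alpha$.

\subsection{Convergence Analysis}

As in \cite{nids,fedcet}, define the correction variable
\begin{align}\label{eq:d}
d(t)=\tfrac1\alpha\big(x(t-1)-x(t)\big)-\nabla F(x(t-1)).
\end{align}
A round then consists of $\tau$ gradient steps with a frozen correction, followed by one linear update.

\begin{lemma}\label{lem:round}
We have $Pd(t)=d(t)$ for all $t\geq-1$. Moreover, fix $k\geq0$, let $y_0=x(k\tau)$, and define for $s\geq0$
\begin{align*}
v_s=\nabla F(y_s)+d(k\tau),\qquad y_{s+1}=y_s-\alpha v_s.
\end{align*}
Then
\begin{equation}\label{eq:round}
\begin{aligned}
x(k\tau+\tau)&=y_\tau-c\alpha Py_\tau,\\
d(k\tau+\tau)&=d(k\tau)+cPy_\tau.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:d},
\begin{align*}
p(t)&=x(t)-\alpha\nabla F(x(t))-\alpha d(t),\\
x(t+1)&=x(t)-\alpha\nabla F(x(t))-\alpha d(t+1).
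\end{align*}
Subtracting and using \eqref{eq:fedcet}, we see that $d(t+1)-d(t)$ equals $cPp(t)$ if $\tau$ divides $t+1$, and is zero otherwise. Since $d(-1)=0$, the first claim follows. Since $d(t)=d(k\tau)$ for $k\tau\leq t<k\tau+\tau$, we have $p(k\tau+s)=y_{s+1}$ for $0\leq s<\tau$, which gives \eqref{eq:round}.
\end{proof}

Let $M=c^{-1}P^\dagger-\alpha\mathbf I$ and $M_1=M+(1-q)h\mathbf I$.

\begin{theorem}\label{thm:main}
Let $0<\alpha\leq\frac2{\tau L}$, $0<c\leq\frac{\mu}{\mu\alpha+4}$, and $K\geq(1-\frac1\tau)^2$. With the notation \eqref{eq:abbrev}, every round $k\geq0$ satisfies
\begin{align}
&\frac{1-q}{h}\|x(k\tau+\tau)-\xs\|^2+\|d(k\tau+\tau)-\ds\|^2_{M_1}\nonumber\\
&\quad\leq\frac{1-2q+q\ell+\sigma\ell^2}{h}\|x(k\tau)-\xs\|^2\nonumber\\
&\qquad+\|d(k\tau)-\ds\|^2_{M+\sigma h\mathbf I}.\label{eq:main}
\end{align}
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:main}.
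\end{proof}

The choice $K=K_\tau\geq1$ is allowed, and for it
\begin{align*}
\sigma\ell^2&=\tfrac{2\tau^3}{\mu}K_\tau L^4\alpha^3-\tau^4K_\tau L^4\alpha^4,\\
\sigma h&=\big(\tfrac2{\tau\mu\alpha}-1\big)\tau^3K_\tau L^2\alpha^3.
\end{align*}
Hence \eqref{eq:main} becomes, term by term, the inequality of \cite[Theorem~1]{fedcet}. There it is stated for the smaller range $c\leq\frac{\mu}{2(\mu\alpha+4)}$.

\begin{corollary}\label{cor:linear}
Let $\alpha$ be returned by the learning rate search. More generally, let $\alpha>0$ satisfy $q\leq2$ and \eqref{eq:tests} for some $K\geq(1-\frac1\tau)^2$. If $0<c\leq\frac{\mu}{\mu\alpha+4}$, then $q<1$, and there are $\rho_1,\rho_2\in(0,1)$ such that, for all $k\geq0$,
\begin{align*}
&\frac{1-q}{h}\|x(k\tau+\tau)-\xs\|^2+\|d(k\tau+\tau)-\ds\|^2_{M_1}\\
&\quad\leq\rho_1\frac{1-q}{h}\|x(k\tau)-\xs\|^2+\rho_2\|d(k\tau)-\ds\|^2_{M_1}.
\end{align*}
Consequently, with $\rho=\max\{\rho_1,\rho_2\}$,
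\begin{align*}
\|x(k\tau)-\xs\|^2\leq{}&\rho^k\|x(0)-\xs\|^2\\
&+\frac{\rho^kh}{1-q}\|d(0)-\ds\|^2_{M_1}.
\end{align*}
\end{corollary}

\begin{proof}
The proof is given in Appendix~\ref{app:cor}.
\end{proof}

\begin{remark}\label{rem:misprint}
The hypothesis on $\alpha$ is printed as $\alpha\leq2\tau L$ in \cite[Theorem~1]{fedcet}, while the proof there uses $\alpha L<2/\tau$. The printed form must be a misprint, because the inequality can fail under it. Take $n=\tau=\alpha=1$, $f_i(x)=\frac32x^2$, $\mu=L=3$, and $x(-2)=\mathbf 1$. Then $d(t)=\ds=0$ and $x(t+1)=-2x(t)$, so \eqref{eq:main} with $K=K_1=1$ would read $-8\|x(k)\|^2\leq-23\|x(k)\|^2$.
\end{remark}

The results of \cite{fedcet} are now covered. With a different Lyapunov function, one can avoid estimating the drift at all, and the learning rate no longer has to shrink with $\tau$.

\begin{theorem}\label{thm:large}
Let $0<\alpha\leq1/L$ and $0<c\leq\mu/4$. For every $\tau\in\mathbb{Z}^+$, the quantity
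\begin{align*}
E(k)=(1+ch)\|x(k\tau)-\xs\|^2+\frac hc\|d(k\tau)-\ds\|^2
\end{align*}
satisfies $E(k+1)\leq\big(1-\frac{ch}{1+2\ell}\big)E(k)$ for all $k\geq0$.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:large}.
\end{proof}

\begin{remark}
For $\alpha=1/L$ and $c=\mu/4$, the factor in Theorem~\ref{thm:large} is at most $1-\frac{\mu}{12L}$. In contrast, the search returns $q<\mu^2/L^2$ by the first test in \eqref{eq:tests}, and the factor obtained in Appendix~\ref{app:cor} is at least $1-q$.

The proof of Theorem~\ref{thm:large} uses a variant of the gradient descent potential of Taylor and Bach \cite[Theorem~3]{taylorbach}. Replacing a drift estimate by a last-iterate bound for the corrected local objective is an idea that appears in the analysis of SCAFFOLD in \cite{similarity}. For a primal-dual method with one primal step per dual step, stepsize conditions of the same form are given in \cite{alghunaimsayed}.
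\end{remark}

\section{Numerical Evaluations}

The algorithm is unchanged, so we report no new simulations. We only evaluate the guarantees in closed form on the estimation problem tested in \cite{fedcet}, where $\mu=L=4$ and $\tau=2$. Here $q=\ell=8\alpha$, and for $q<1$ the tests \eqref{eq:tests} reduce to $Kq(2-q)<1-q$.

The original constant $K=4$ certifies $\alpha<(9-\sqrt{65})/64\approx0.0147$. The constant $K=\frac14$ allowed by Theorem~\ref{thm:main} certifies $\alpha<(3-\sqrt5)/8\approx0.0955$. Theorem~\ref{thm:large} certifies $\alpha\leq0.25$, and gives the factor $0.9$ per round for $\alpha=0.25$ and $c=1$.

\section{Conclusions}

We have derived the one-round inequality of FedCET from a completed square, the contraction property of a gradient step, and Young's inequality. The argument yields the convergence guarantee of \cite{fedcet} with a smaller constant. A second argument shows that any learning rate up to $1/L$ gives linear convergence for any number of local updates.

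\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $k$, take $y_s$ and $v_s$ from Lemma~\ref{lem:round}, and write
\begin{align*}
e=x(k\tau)-\xs,\qquad w=h\big(d(k\tau)-\ds\big).
\end{align*}
Let $e_+$ and $w_+$ be the same quantities one round later. Put
\begin{align*}
\Delta=w_+-w,\qquad m=\frac{1-c\alpha}{ch},\qquad\theta=1-\frac1\tau.
\end{align*}
The hypotheses give $0<q\leq\ell\leq2$, $m\geq4/q$, and $K\geq\theta^2$. Both $w$ and $w_+$ are fixed by $P$, so $M$ acts on them as the scalar $mh$. After multiplication by $h$, \eqref{eq:main} therefore says that
\begin{align*}
S:=(1-q)\big(\|e_+\|^2+\|w_+\|^2\big)+m\|w_+\|^2-m\|w\|^2
\end{align*}
satisfies
\begin{align}\label{eq:goal}
S\leq(1-2q+q\ell)\|e\|^2+\sigma\big(\ell^2\|e\|^2+\|w\|^2\big).
\end{align}

\emph{Step 1: complete the square.} By \eqref{eq:round}, $\Delta=chPy_\tau$ and $Pe_+=(1-c\alpha)Py_\tau=m\Delta$. Expanding $w=w_+-\Delta$ thus gives
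\begin{align*}
m\|w_+\|^2-m\|w\|^2=2\langle e_+,w_+\rangle-m\|\Delta\|^2,
\end{align*}
and hence
\begin{align}
S={}&\big(1-\tfrac q2\big)\|e_++w_+\|^2\nonumber\\
&-\tfrac q2\|e_+-w_+\|^2-m\|\Delta\|^2.\label{eq:square}
\end{align}

\emph{Step 2: read off the sum.} By \eqref{eq:round}, $e_+=e-\alpha\sum_{s=0}^{\tau-1}v_s-\Delta/\tau$. Also $hv_0=hg+w$, where $g=\nabla F(y_0)-\nabla F(\xs)$. Therefore $e_++w_+=a+b+\theta\Delta$, with
\begin{align*}
a=e-hg,\qquad b=\alpha\sum_{s=0}^{\tau-1}(v_0-v_s).
\end{align*}
By \eqref{eq:contract} with $\eta=h$,
\begin{align}\label{eq:a}
\|a\|^2\leq(1-2q+q\ell)\|e\|^2.
\end{align}
By \eqref{eq:contract} with $\eta=\alpha$, applied to the points $y_s$ and $y_{s+1}$,
\begin{align}\label{eq:mono}
\|v_{s+1}\|\leq\|v_s\|.
\end{align}
So $\|v_0-v_s\|\leq L\|y_0-y_s\|\leq s\alpha L\|v_0\|$. Summing over $s$ gives $\|b\|\leq\frac{\theta\ell}2\|hv_0\|\leq\frac{\theta\ell}2(\ell\|e\|+\|w\|)$, whence
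\begin{align}\label{eq:b}
2\|b\|^2\leq K\ell^2\big(\ell^2\|e\|^2+\|w\|^2\big).
\end{align}

\emph{Step 3: apply Young's inequality.} For $0<\lambda\leq1$ and any $r$,
\begin{align*}
(1-\lambda)\|a+r\|^2\leq\|a\|^2+\big(\tfrac1\lambda-1\big)\|r\|^2,
\end{align*}
since the two sides differ by $\|\lambda a-(1-\lambda)r\|^2/\lambda$. Taking $\lambda=q/2$ and $r=b+\theta\Delta$ in \eqref{eq:square}, we obtain
\begin{align*}
S\leq\|a\|^2+\big(\tfrac2q-1\big)\big(2\|b\|^2+2\|\Delta\|^2\big)-m\|\Delta\|^2.
\end{align*}
The terms in $\Delta$ have a nonpositive sum because $m\geq4/q$. Now \eqref{eq:a} and \eqref{eq:b} give \eqref{eq:goal}.\hfill$\square$

\section{Proof of Corollary \ref{cor:linear}}\label{app:cor}

Suppose that $q\leq2$ and that \eqref{eq:tests} holds. Then $\sigma\geq0$, so the second test gives $q\leq\ell<1$, and Theorem~\ref{thm:main} applies. Since $M$ acts on $d(k\tau)-\ds$ as the scalar $mh>0$, inequality \eqref{eq:main} is the first claim with
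\begin{align*}
\rho_1=\frac{1-2q+q\ell+\sigma\ell^2}{1-q},\qquad\rho_2=\frac{m+\sigma}{m+1-q}.
\end{align*}
Here $\rho_1\geq1-q>0$ and $\rho_2>0$. The two tests in \eqref{eq:tests} say exactly that $\rho_2<1$ and $\rho_1<1$. Iterating over $k$ gives the second claim.

It remains to check that a value returned by the search satisfies \eqref{eq:tests} and $q\leq2$. At $\alpha_0$, condition \eqref{eq:start} reads $\ell<\frac12$, $2K\ell^3<q^2$, and $5K\ell^2<q$. As $\sigma<2K\ell^2/q$, we get
\begin{align*}
\sigma<\tfrac25<1-q,\qquad\sigma\ell^2<q\ell<q(1-\ell).
\end{align*}
So $\alpha_0$ passes the tests, and therefore so does the returned value. For $q>2$ and $\kappa=L/\mu\geq1$, the tests read
\begin{align*}
K\kappa^2q\,\frac{q-2}{q-1}>1,\qquad K\kappa^4q^2\,\frac{q-2}{\kappa q-1}>1.
\end{align*}
Both left sides increase with $q$, so a search that passes the tests at some $q>2$ never stops. A returned value thus has $q\leq2$.

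The search does stop whenever its increment is at most $\frac1{\tau L}$, because the second test fails on the whole interval $\frac1{\tau L}\leq\alpha\leq\frac2{\tau\mu}$.\hfill$\square$

\section{Proof of Theorem \ref{thm:large}}\label{app:large}

We keep the notation $e,w,e_+,w_+,y_s,v_s$ of Appendix~\ref{app:main}. Inequality \eqref{eq:mono} remains valid, since it needs only $\alpha\leq2/L$. The points $y_s$ are gradient descent iterates for
\begin{align*}
H(y)=F(y)-F(\xs)+\langle d(k\tau),y-\xs\rangle,
\end{align*}
with $\nabla H(y_s)=v_s$, $H(\xs)=0$, and $\nabla H(\xs)=w/h$. Convexity gives the first inequality below, and \eqref{eq:breg} with $1/L\geq\alpha$ gives the second:
\begin{align*}
\|y_{s+1}-\xs\|^2&\leq\|y_s-\xs\|^2-2\alpha H(y_s)+\alpha^2\|v_s\|^2,\\
H(y_{s+1})&\leq H(y_s)-\tfrac\alpha2\big(\|v_s\|^2+\|v_{s+1}\|^2\big).
\end{align*}
Let $\Phi_s=\|y_s-\xs\|^2+2s\alpha H(y_s)+s^2\alpha^2\|v_s\|^2$. Adding $2(s+1)\alpha$ times the second inequality to the first yields
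\begin{align*}
\Phi_{s+1}-\Phi_s\leq s(s+1)\alpha^2\big(\|v_{s+1}\|^2-\|v_s\|^2\big)\leq0.
\end{align*}
With $z=y_\tau-\xs$ and $u=hv_\tau$, the bound $\Phi_\tau\leq\Phi_0$ reads
\begin{align*}
\|z\|^2+2hH(y_\tau)+\|u\|^2\leq\|e\|^2.
\end{align*}
The quantity $2hH(y_\tau)-2\langle w,z\rangle$ is at least $q\|z\|^2$ by strong convexity, and at least $\|u-w\|^2/\ell$ by \eqref{eq:breg}. We average these two bounds. By the Cauchy--Schwarz inequality, $\|u\|^2+\frac1{2\ell}\|u-w\|^2\geq\frac1{1+2\ell}\|w\|^2$. Hence
\begin{align}\label{eq:local}
\big(1+\tfrac q2\big)\|z\|^2+2\langle w,z\rangle\leq\|e\|^2-\frac{\|w\|^2}{1+2\ell}.
\end{align}

Put $\gamma=ch\leq q/4$, so that $E(k)=(1+\gamma)\|e\|^2+\|w\|^2/\gamma$. By \eqref{eq:round}, $w_+=w+\gamma Pz$ and $e_+=z-c\alpha Pz$. Since $c\alpha\leq1$, we have $\|e_+\|\leq\|z\|$. Using $Pw=w$ and then \eqref{eq:local}, we find
\begin{align*}
E(k+1)&\leq(1+2\gamma)\|z\|^2+2\langle w,z\rangle+\frac{\|w\|^2}{\gamma}\\
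&\leq\|e\|^2+\Big(1-\frac{\gamma}{1+2\ell}\Big)\frac{\|w\|^2}{\gamma}.
\end{align*}
Finally, $\gamma\leq2\ell$ gives $1\leq(1-\frac{\gamma}{1+2\ell})(1+\gamma)$, and the theorem follows.\hfill$\square$

\end{document}
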